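# A SHORT PROOF OF APPROXIMATE MINIMAXITY FOR ROBUST ESTIMATION UNDER SMALL CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portnoy (1977) considered estimation of location when the errors are a three-term moving average, with small coefficient $\rho$, of symmetric $\varepsilon$-contaminated normal variables. He showed that a piecewise linear M-estimator tuned to $\varepsilon$ and $\rho$ is minimax for asymptotic variance, up to $O(\rho^2)$, among invariant asymptotically normal estimators. We give a short, self-contained proof based on an elementary estimate for shifts of Huber's function. No conditions on densities are needed. The result holds over any class of continuous symmetric $\varepsilon$-contaminated normals that has bounded second moments and contains Huber's least favorable distribution.

*AMS subject classifications.* Primary 62G35; Secondary 62F10.

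*Key words and phrases.* Moving average errors, M-estimator, contamination, minimax variance.

## 1. Introduction and a lower bound for the asymptotic variance

Huber [6] solved the minimax variance problem for independent contaminated normal observations. Portnoy [8] solved it to first order in $\rho$ for the model

$$X_i=\theta+Y_i+\rho Y_{i-1}+\rho Y_{i+1},\qquad i=1,\dots,n. \tag{1.1}$$

Here indices are read modulo $n\ge3$, and the $Y_i$ are independent copies of a variable $Y$ with continuous symmetric cdf $G$. He later treated longer moving averages and showed that second order optimality requires adapting to the dependence [9]. Poor [7] studied the parallel problem in signal detection. This paper gives a simpler proof of the optimality theorem of [8] (Theorem 3.1 there).

The original proof expands the marginal and joint densities of the observations by Fourier inversion, extends the expansion by smoothing $G$, and then maximizes it over the contamination. It also uses Stone's information bound [10], and a limit theorem obtained by smoothing the score and applying a Berry–Esseen bound. We avoid these steps by seeking only an inequality. For independent data, Huber's upper bound rests on the fact that the second moment of his score is at most its mean slope. We show that this comparison survives a shift of the distribution, with enough to spare to absorb the covariances in (1.1).

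The present section proves the lower bound. Section 2 proves the upper bound, assuming a bound on $EY^2$. Section 3 combines them and recovers Portnoy's statement. The appendix proves asymptotic normality. The only external result used, beyond elementary probability, is the central limit theorem for $m$-dependent sequences.

Fix $0<\varepsilon<1$. Let $\Phi$ and $\phi$ be the cdf and density of a standard normal variable $Z$, and let $\mathscr F_1$ consist of the cdf's $(1-\varepsilon)\Phi+\varepsilon H$ with $H$ symmetric. Following Huber, define $k>0$, $a$ and $h$ by

$$2\Phi(k)-1+\frac{2\phi(k)}k=\frac1{1-\varepsilon},\qquad a=(1-\varepsilon)(2\Phi(k)-1),\qquad h(x)=\max\{-k,\min(x,k)\}.$$

Since $Eh^2(Z)=2\Phi(k)-1-2k\phi(k)+2k^2(1-\Phi(k))$, the equation for $k$ gives

$$(1-\varepsilon)Eh^2(Z)+\varepsilon k^2=a. \tag{1.2}$$

The same equation says that

$$g_0(x)=(1-\varepsilon)\phi(0)\exp\Big\{-\int_0^xh(y)\,dy\Big\}$$

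is a probability density. Its cdf $G_0$ is Huber's least favorable distribution. We have $g_0\ge(1-\varepsilon)\phi$, with equality on $[-k,k]$. Hence $G_0\in\mathscr F_1$, and $Eh^2(Y)=a$ under $G_0$ by (1.2).

An estimator is *invariant* if adding a constant to every observation adds that constant to the estimate.

**THEOREM 1.1.** *Let $G=G_0$ in (1.1). If $\theta_n^*$ is invariant and $n^{1/2}(\theta_n^*-\theta)\to_D\mathcal N(0,\sigma^2)$, then $\sigma^2\ge(1+2\rho)^2/a$.*

This is the case of Theorem 1.1 of [8] that we need. The proof is the classical Cramér–Rao argument applied to a bounded function of the estimator, in the spirit of Huber's description of Fisher information by test functions [6]. For another elementary proof of asymptotic information bounds, see Gill and Levit [3].

**PROOF.** Take $\theta=0$, put $d=1+2\rho$, and regard $U_n=n^{1/2}\theta_n^*$ as a function of $(Y_1,\dots,Y_n)$. Adding $tn^{-1/2}$ to every $Y_i$ adds $dt$ to $U_n$. Thus, for $s>0$,

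$$E\sin\{s(U_n+dt)\}=\int\sin\{sU_n(y)\}\prod_{i=1}^ng_0(y_i-tn^{-1/2})\,dy .$$

Because $-g_0'/g_0=h$ is bounded, we may differentiate under the integral at $t=0$. This gives

$$sd\,E\cos(sU_n)=E\Big[\sin(sU_n)\,n^{-1/2}\sum_{i=1}^nh(Y_i)\Big].$$

By the Cauchy–Schwarz inequality, $s^2d^2(E\cos sU_n)^2\le aE\sin^2(sU_n)$. Letting $n\to\infty$ and then using $\sin^2x\le x^2$, we get $s^2d^2e^{-s^2\sigma^2}\le as^2\sigma^2$. Divide by $s^2$ and let $s\to0$. ∎

## 2. A small-correlation inequality for the asymptotic variance

For $|\rho|\le1/16$, put

$$\psi(x)=h(x)-u(x),\qquad u(x)=h(\lambda x),\qquad\lambda=\frac{2a\rho}{1+2a\rho}. \tag{2.1}$$

If $\rho>0$, the odd function $(1+2a\rho)\psi$ equals $x$ on $[0,k]$, equals $k-2a\rho(x-k)$ on $[k,k/\lambda]$, and vanishes beyond $k/\lambda$. This is exactly Portnoy's score [8, (3.11)], and the constant factor does not affect the estimator.

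If $\rho\le0$, his formula has no positive cutoff point, so a convention is required. One may keep (2.1), or omit the cutoff and take $u(x)=\lambda x$. We allow either choice of $u$, for either sign of $\rho$. Both satisfy

$$|u(x)|\le|\lambda x|,\qquad|u(x)-\lambda x|\le\lambda^2x^2/k,\qquad|u'(x)-\lambda|\le\lambda^2|x|/k, \tag{2.2}$$

because $u(x)=\lambda x$ when $|\lambda x|\le k$. Derivatives at corners are taken from the right.

In this section $\theta=0$, and the $X_i$ are built as in (1.1) from a two-sided i.i.d. sequence $(Y_i)$. The appendix shows that the M-estimator has asymptotic variance $\tau^2/b^2$ whenever $b>0$, where

$$b=E\psi'(X_0),\qquad\tau^2=\sum_{|j|\le2}E\psi(X_0)\psi(X_j). \tag{2.3}$$

The following lemma deals with all contaminations at once. At $t=0$ it reduces to Huber's inequalities $Eh^2(Y)\le a\le P\{|Y|<k\}$.

**LEMMA 2.1.** *There is $C=C(\varepsilon)$ such that, for all $G\in\mathscr F_1$ and all real $t$,*

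$$Eh^2(Y+t)\le a+Ct^2, \tag{2.4}$$

$$a+4k\,|Eh(Y+t)-at|\le P\{|Y+t|<k\}+Ct^2. \tag{2.5}$$

**PROOF.** The left sides are $O(1+|t|)$ uniformly in $G$. By enlarging $C$, it therefore suffices to treat $|t|<\min\{k,1/(8k)\}$.

Consider first the normal component. The functions $Eh^2(Z+t)$ and $P\{|Z+t|<k\}$ are smooth and even in $t$. The function $Eh(Z+t)$ is smooth and odd, with slope $2\Phi(k)-1$ at zero. Taylor's formula and (1.2) give

$$\begin{aligned}(1-\varepsilon)Eh^2(Z+t)&=a-\varepsilon k^2+O(t^2),\\(1-\varepsilon)P\{|Z+t|<k\}&=a+O(t^2),\\(1-\varepsilon)Eh(Z+t)&=at+O(t^2).\end{aligned}$$

Since $h^2\le k^2$, the first line proves (2.4).

Now let $V$ have the contaminating distribution $H$. If neither $V+t$ nor $V-t$ lies in $(-k,k)$, they lie on the same side of this interval, and $h(V+t)=h(V-t)$. In any case these two values differ by at most $2|t|$. Using the symmetry of $V$ twice,

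$$4k|Eh(V+t)|=2k\,|E[h(V+t)-h(V-t)]|\le8k|t|\,P\{|V+t|<k\}\le P\{|V+t|<k\}.$$

Multiplying by $\varepsilon$ and using the second and third lines above proves (2.5). ∎

**THEOREM 2.2.** *For each $c<\infty$ there are $B<\infty$ and $\rho_0>0$, depending only on $\varepsilon$ and $c$, with the following property. If $G\in\mathscr F_1$ is continuous, $EY^2\le c$ and $|\rho|\le\rho_0$, then $b>0$ and*

$$\tau^2/b^2\le(1+2\rho)^2/a+B\rho^2.$$

**PROOF.** All implied constants depend only on $\varepsilon$ and $c$. Write

$$h_j=h(Y_j),\qquad\Delta_j=\psi(X_j)-h_j,\qquad T=\rho(Y_{-1}+Y_1),\qquad q=P\{|X_0|<k\}.$$

Then $X_0=Y_0+T$, $ET^2\le2c\rho^2$ and $\lambda=2a\rho+O(\rho^2)$. Also $|\Delta_0|\le|T|+|\lambda X_0|$, and $X_0$ has no atoms. The three bounds in (2.2) therefore give, in turn,

$$E\Delta_0^2=O(\rho^2),\qquad E|u(X_0)-2a\rho Y_0|=O(\rho^2),\qquad b=q-2a\rho+O(\rho^2). \tag{2.6}$$

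Substitute $\psi(X_j)=h_j+\Delta_j$ in (2.3). The $h_j$ are independent with mean zero, $\Delta_0$ is independent of $h_2$ and of $h_{-2}$, and $|E\Delta_0\Delta_j|\le E\Delta_0^2$. By stationarity,

$$\tau^2=Eh_0^2+2E[\Delta_0(h_{-1}+h_0+h_1)]+O(\rho^2).$$

The $h_j$ are bounded, so (2.6) lets us replace $\Delta_0$ here by $h(X_0)-h_0-2a\rho Y_0$. The indices $1$ and $-1$ contribute equally, and $\rho E[Y_0h_0]=E[Th_1]$. Consequently

$$\tau^2=E[2h(X_0)h_0-h_0^2]+4E[h_1\{h(X_0)-aT\}]+O(\rho^2). \tag{2.7}$$

The first expectation is at most $Eh^2(X_0)$. Condition on $(Y_{-1},Y_1)$, use $|h_1|\le k$, and apply Lemma 2.1 with $t=T$. By (2.4), the first term in (2.7) is at most $a+C\,ET^2$. By (2.5), the second is at most $q-a+C\,ET^2$, and this last quantity is nonnegative. Hence

$$\tau^2\le q+O(\rho^2),\qquad q\ge a-O(\rho^2). \tag{2.8}$$

For small $\rho_0$ we thus have $q\ge a/2$ and $b\ge a/4$. Then (2.6) and (2.8) yield

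$$\frac{\tau^2}{b^2}\le\frac1q+\frac{4a\rho}{q^2}+O(\rho^2).$$

For $|\rho|\le1/16$, the function $1/x+4a\rho/x^2$ is decreasing on $[a/2,1]$, with derivative bounded in terms of $a$. By (2.8), the right side is therefore at most $(1+4\rho)/a+O(\rho^2)$. Finally, $1+4\rho\le(1+2\rho)^2$. ∎

## 3. Asymptotic minimaxity

Let $\psi$ be as in Section 2, with the same $\rho$ as in (1.1). As in [8], the M-estimator $\hat\theta_n$ is the root of $\sum_i\psi(X_i-t)=0$ closest to a consistent preliminary estimator $\tilde\theta_n$. Take the larger root in a tie, and take $\tilde\theta_n$ itself if there is no root. If $\tilde\theta_n$ is invariant (the sample mean will do), then so is $\hat\theta_n$.

**THEOREM 3.1.** *Fix $0<\varepsilon<1$ and $c<\infty$. There are $B<\infty$ and $\rho_0>0$, depending only on $\varepsilon$ and $c$, for which the following holds whenever $|\rho|\le\rho_0$. Let $\mathscr F\subset\mathscr F_1$ be any class of continuous distributions with $EY^2\le c$ that contains $G_0$. Then, for each $G\in\mathscr F$,*

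$$n^{1/2}(\hat\theta_n-\theta)\to_D\mathcal N(0,\sigma_0^2(G))$$

*for some finite $\sigma_0^2(G)$. Moreover, if $\theta_n^*$ are invariant estimators with $n^{1/2}(\theta_n^*-\theta)\to_D\mathcal N(0,\sigma^2(G))$ for each $G\in\mathscr F$, then*

$$\sup_{G\in\mathscr F}\sigma^2(G)\ \ge\ \frac{(1+2\rho)^2}{a}\ \ge\ \sup_{G\in\mathscr F}\sigma_0^2(G)-B\rho^2 .$$

*The estimators $\theta_n^*$ may depend on $\rho$ and even on $G$.*

**PROOF.** Theorem 2.2 gives $b>0$, so Theorem A.1 below gives the normal limit with $\sigma_0^2(G)=\tau^2/b^2$. The first inequality follows from Theorem 1.1, and the second from Theorem 2.2. ∎

**REMARK 1.** This contains Theorem 3.1 of [8]. The class $\mathscr F(\mathbf c)$ there consists of the $G\in\mathscr F_1$ that have $EY^2\le c_1$, mean slope of the score at least $c_4>0$, and a density $g$ that is twice continuously differentiable off a closed null set, with bounds $c_2$ on $g$ and $c_3$ on integrals of $|g''|$. The role of the hypothesis "sufficiently large $\mathbf c$" in [8] is to ensure $G_0\in\mathscr F(\mathbf c)$. This holds for small $\rho$ once $c_1,c_2,c_3$ are large and the lower bound $c_4$ is less than $a$. Now take $\mathscr F=\mathscr F(\mathbf c)$ and $c=c_1$. The resulting $B$ does not depend on $c_2$, $c_3$ or $c_4$.

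**REMARK 2.** The same proof covers longer symmetric moving averages, as considered in [9]. For fixed $m$, let $X_i=\theta+Y_i+\sum_{j=1}^m\rho_j(Y_{i-j}+Y_{i+j})$. Put $\rho=\sum\rho_j$, and use $\sum|\rho_j|$ in place of $|\rho|$ in the smallness condition and the error terms. The constants may now depend on $m$, and the observations are $2m$-dependent. In (2.7), $T=X_0-Y_0$, and $4h_1$ becomes $2\sum_{0<|j|\le m}h_j$, which is bounded by $4mk$. Lemma 2.1 holds with $4mk$ in place of $4k$, on taking $|t|<\min\{k,1/(8mk)\}$ in its proof. The other steps are unchanged.

## APPENDIX

**Asymptotic normality.** We use the following theorem of Diananda [2], proved earlier under third moments by Hoeffding and Robbins [5]. If $(\xi_i)$ is strictly stationary and $m$-dependent, with mean zero and finite variance, then

$$n^{-1/2}\sum_{i=1}^n\xi_i\to_D\mathcal N\Big(0,\sum_{|j|\le m}E\xi_0\xi_j\Big).$$

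The rest is the usual linearization of an estimating equation, as in [6].

**THEOREM A.1.** *In (1.1), let $G$ be continuous and symmetric with finite variance. Let $\psi$ be odd, continuous and piecewise linear with finitely many corners, and suppose $b>0$ in (2.3). Then the estimator of Section 3 satisfies $n^{1/2}(\hat\theta_n-\theta)\to_D\mathcal N(0,\tau^2/b^2)$.*

**PROOF.** Take $\theta=0$ and put $L_n(t)=n^{-1}\sum_i\psi(X_i-t)$. Each $X_i$ has the symmetric, atomless law of $X_0$. All observations except the first and last agree with those of the stationary 2-dependent sequence of Section 2. The central limit theorem and Chebyshev's inequality therefore give

$$n^{1/2}L_n(0)\to_D\mathcal N(0,\tau^2),\qquad n^{-1}\sum_i\psi'(X_i)\to_Pb .$$

Let $\delta_n\to0$. For $|t|\le\delta_n$, we have $\psi(x-t)=\psi(x)-t\psi'(x)$ unless $x$ is within $\delta_n$ of a corner. In that case the error is at most $2|t|\sup|\psi'|$. The expected fraction of observations within $\delta_n$ of a corner tends to zero, since $X_0$ has no atoms. Hence

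$$L_n(t)=L_n(0)-t\{b+o_p(1)\}\qquad\text{uniformly for }|t|\le\delta_n. \tag{A.1}$$

First take $\delta_n=n^{-1/4}$. With probability tending to one, (A.1) shows that $L_n$ changes sign on $[-\delta_n,\delta_n]$, and so has a root there. On this event $L_n(\hat\theta_n)=0$ and $|\hat\theta_n|\le2|\tilde\theta_n|+n^{-1/4}$. Thus $\hat\theta_n\to_P0$.

Next let $\delta_n\to0$ so slowly that $P\{|\hat\theta_n|\le\delta_n\}\to1$, and put $t=\hat\theta_n$ in (A.1). With probability tending to one,

$$n^{1/2}\hat\theta_n=\frac{n^{1/2}L_n(0)}{b+o_p(1)},$$

and the result follows. ∎

**Acknowledgments.** The model, the estimator and the optimality theorem are due to Portnoy [8]. The score $h$, the distribution $G_0$ and the identity (1.2) are due to Huber [6]. The score (2.1) is a redescending one of Hampel's type [1]. Splitting $\psi(X_j)$ into an independent term and a small remainder is in the spirit of Hájek's projection method [4]. The contribution here is Lemma 2.1 and its use in Theorem 2.2.
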